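# On the Query Complexity of Calibrated Generation with Forced Prefixes

Claude

*Autonomous unpublished manuscript*

## Abstract

A process verifier can steer a language model into a constraint set, but steering distorts the model's distribution. We ask how many model calls it takes to sample without this distortion when each call returns only one sampled token. We also ask whether it ever pays to call the model on a *forced prefix*, one that the model has not produced. We answer both questions for every generator and every fixed-length constraint, up to logarithmic factors and a polynomial in the length. For samplers that only backtrack, the cost has a closed form, and a single valid first token that the model never emits makes plain rejection sampling nearly optimal. For general samplers, the cost is the value of an explicit covering problem. It can be exponentially smaller, even when only two strings are valid. One exact sampler attains this value on every task, and it competes even with approximate samplers designed for that task.

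## 1 Introduction

Many inference-time algorithms pair a language model with a *process verifier*, which reports whether a prefix can still be completed to a valid string. Botta et al. (2025) study such algorithms in a model where the generator is an oracle returning a sampled next token, and the cost is the number of oracle calls. They show that the verifier can make it exponentially cheaper to find one valid string. They also show that tokenwise rejection sampling is not *calibrated*: its output does not follow the generator's distribution conditioned on validity. They leave open how much the verifier helps when calibration is required.

Their model allows something that their sampling algorithms never use. The oracle accepts any string, but rejection sampling and its backtracking variants only pass it text that the generator has written. This seems harmless, since a calibrated sampler should not output text that the generator would not write. Can such a sampler gain anything by asking the generator to continue that text?

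In this paper, we show that it can, and we determine the gain on every task. Let $D$ be the length and $Z$ the probability that an unconstrained generation is valid. In particular, we show that:

- **Backtracking alone is often no better than rejection sampling.** The complexity of samplers that only extend generated prefixes is given by an explicit sum $\Lambda$. If the verifier accepts a first token of probability at most $Z<1$, then $\Lambda\ge 1/Z$.
- **In general, the complexity is the size $\Gamma$ of a smallest certificate.** Every sampler with total variation error at most $1/20$ makes at least $\Gamma/(20D)$ calls. One *exact* sampler, with no advance knowledge of the generator, makes $\widetilde O(D^6(\Gamma+1))$ calls. The vocabulary size enters only through a logarithm.
- **Forced prefixes can save exponentially many calls.** On a task with two valid strings, $\Lambda\ge 2^{D-1}$ while $\Gamma=O(D^2)$.

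## 2 Setup and notation

Let $\Sigma$ be a finite vocabulary with $|\Sigma|\ge2$, and let $A\subseteq\Sigma^D$ be a nonempty set of *valid* strings. We write $\epsilon$ for the empty string and $vc$ for $v$ followed by the token $c$. We write $v\preceq u$ if $v$ is a prefix of $u$, and $v\prec u$ if it is a proper prefix. The first definition follows Botta et al. (2025).

**Definition 1 (Oracle and verifier).** A *generator* $p$ assigns a distribution $p(\cdot\mid v)$ on $\Sigma$ to each string $v$ of length less than $D$. An *oracle call* at $v$ returns an independent sample from $p(\cdot\mid v)$. A string is *live* if it is a prefix of a valid string, and the *process verifier* decides whether a string is live. The *oracle complexity* $\mathcal C(\mathcal A,p)$ is the expected number of oracle calls that an algorithm $\mathcal A$ makes on $p$.

Let $\mathcal I$ be the set of live strings of length less than $D$. For $v\preceq u$, let $p(u\mid v)$ be the product of the next-token probabilities leading from $v$ to $u$, and let $p(u)=p(u\mid\epsilon)$. Define
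$$h(u)=\sum_{s\in A,\ s\succeq u}p(s\mid u),\qquad Z=h(\epsilon).$$
These quantities make sense even when $p(u)=0$. If $Z>0$, the *restricted distribution* is $\pi_p(s)=p(s)/Z$ for $s\in A$. It gives mass $\pi_p(u)=p(u)h(u)/Z$ to the extensions of $u$. If $Z=0$, let $\pi_p$ be the point mass on `FAIL`. Samples cannot certify that $Z=0$, so a run that never halts counts as `FAIL`.

**Definition 2 (Calibrated sampler).** An algorithm is a *calibrated sampler* for $A$ if, for every generator $p$, its output law is within total variation distance $1/20$ of $\pi_p$. It is *exact* if the distance is always zero.

**Definition 3 (Rewinding sampler).** A string has been *generated* if it is $\epsilon$, or if it is $vc$ where $v$ has been generated and a call at $v$ has returned $c$. A *rewinding sampler* calls the oracle only at generated strings. A call at any other string is *forced*.

A rewinding sampler may backtrack with any stride and any quota, and may keep many prefixes at once. Our lower bounds allow the sampler to know $A$ and to be tuned to the generator on which its cost is measured. It only has to remain calibrated on other generators.

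Both complexity measures below are defined for $Z>0$.

**Definition 4 (Rewinding cost).** For $v\in\mathcal I$, let $\alpha_v=\min\{p(c\mid v): vc\text{ is live}\}$. With $1/0=\infty$, set
$$\Lambda=\sum_{v\in\mathcal I:\ p(v)>Z}\min\Big\{\frac{p(v)}Z,\ \frac1{\alpha_v}\Big\}.$$

**Definition 5 (Certificate).** An *allocation* is a map $n:\mathcal I\to\{0,1,2,\dots\}$, and its *size* is $\sum_v n_v$. Set
$$\bar p_n(c\mid v)=\min\{1,\ p(c\mid v)+1/n_v\},$$
and define $\bar p_n(u\mid v)$ and $\bar p_n(u)$ as products, as for $p$. Let
$$W(n)=\max_{u\text{ live}}\ \bar p_n(u)\,h(u).$$
The allocation is a *certificate* if $W(n)\le2Z$. We write $\Gamma$ for the smallest size of a certificate.

Intuitively, $n_v$ calls at $v$ can miss a token of probability $1/n_v$. A certificate ensures that no prefix carries more than twice the total valid mass, even after each of its tokens receives this extra probability. Certificates exist because $W(n)\to Z$ as all $n_v\to\infty$.

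## 3 Calibration is hard for samplers that only backtrack

Throughout this section and the next, $m_v$ is the expected number of calls that the sampler makes at $v$ on the generator $p$. We may assume that these numbers are finite. We start with a standard coupling bound.

**Lemma 1.** For any generator $p'$, the output laws on $p$ and $p'$ have total variation distance at most
$$\sum_v m_v\,\mathrm{TV}\big(p(\cdot\mid v),\,p'(\cdot\mid v)\big).$$

*Proof.* Give the two runs the same internal randomness, and couple their answers maximally as long as they agree. A call at $v$ produces the first disagreement with conditional probability $\mathrm{TV}(p(\cdot\mid v),p'(\cdot\mid v))$. Sum over the calls of the run on $p$. ∎

**Theorem 1.** Every calibrated rewinding sampler $\mathcal A$ satisfies $\mathcal C(\mathcal A,p)\ge\Lambda/5$.

Until the sampler sees a live token, it cannot exclude that the generator always succeeds after that token. The proof makes this precise.

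*Proof.* Fix $v\in\mathcal I$ with $p(v)>Z$. Let $c$ attain $\alpha_v$, and put $a=\max\{\alpha_v,Z/p(v)\}\le1$. We compare $p$ with two other generators.

The generator $p'$ raises the probability of $c$ at $v$ to $a$ and scales the other tokens down proportionally. After $vc$, it follows a fixed valid completion deterministically. Its valid strings extending $vc$ have mass $p(v)a\ge Z$, and its other valid strings have mass at most $Z$. Hence $\pi_{p'}(vc)\ge1/2$.

Couple the answers of $p$ and $p'$ at $v$ so that they agree whenever $p'$ does not return $c$. Until $p'$ returns $c$ at $v$, the runs coincide and make no call at $vc$ or its extensions. Their output laws are therefore within $am_v$.

The generator $p''$ moves the mass of $c$ at $v$ to another token, so $\pi_{p''}(vc)=0$. By Lemma 1, its output law is also within $am_v$ of the law on $p$.

The output extends $vc$ with probability at least $9/20$ on $p'$ and at most $1/20$ on $p''$. Thus $2am_v\ge2/5$, that is, $m_v\ge 1/(5a)$. Sum over $v$. ∎

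**Remark 1.** If $\alpha_\epsilon\le Z<1$, the empty string alone contributes $1/Z$ to $\Lambda$. Rejection sampling uses $D/Z$ calls and needs no process verifier, so it is then within a factor $5D$ of every calibrated rewinding sampler. This happens, for example, whenever $Z<1$ and nucleus sampling removes a first token that the verifier accepts.

## 4 Every calibrated sampler pays for a certificate

We now allow forced calls.

**Theorem 2.** Every calibrated sampler $\mathcal A$ satisfies $\mathcal C(\mathcal A,p)\ge\Gamma/(20D)$.

*Proof.* It suffices to show that $n_v=\lfloor20Dm_v\rfloor$ is a certificate. Considering $n_v=0$ and $n_v\ge1$ separately gives
$$m_v\min\{1,1/n_v\}\le\frac1{10D}.\tag{1}$$

Call a live string $u$ *heavy* if $\pi_p(u)>1/4$. The empty string is heavy, and prefixes of heavy strings are heavy. If $vc$ is heavy, moving the mass of $c$ at $v$ to another token changes the restricted distribution by more than $1/4$. Lemma 1 and calibration give
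$$m_v\,p(c\mid v)\ge\tfrac14-\tfrac1{10}=\tfrac3{20}.$$
Hence $n_v\ge 3D/(2p(c\mid v))$, and so $\bar p_n(c\mid v)\le(1+\frac2{3D})p(c\mid v)$. Since $e^{2/3}<2$,
$$\bar p_n(u)\le2p(u)\quad\text{for every heavy }u.\tag{2}$$

Suppose that $\bar p_n(u)h(u)>2Z$ for some live $u$. By (2), $u$ is not heavy. Let $w$ be its shortest prefix that is not heavy. Define $p'$ as follows: whenever $w\preceq vc\preceq u$, raise the probability of $c$ at $v$ to $\bar p_n(c\mid v)$ and scale the other tokens down proportionally.

The value $h(u)$ is unchanged. Applying (2) to the parent of $w$ gives
$$p'(u)h(u)\ge\tfrac12\,\bar p_n(u)h(u)>Z.$$
No string that fails to extend $w$ has gained probability. Therefore $\pi_{p'}(w)>1/2$, whereas $\pi_p(w)\le1/4$.

We changed at most $D$ next-token distributions, each by at most $\min\{1,1/n_v\}$. By (1) and Lemma 1, the two output laws are within $1/10$. Calibration then puts $\pi_p$ and $\pi_{p'}$ within $1/5$, a contradiction. ∎

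## 5 One sampler is nearly optimal on every task

Both lower bounds can be attained without knowing $p$, $Z$, $\Gamma$ or $\Lambda$.

**Theorem 3.** There are two algorithms, accessing $A$ only through the process verifier, with the following guarantees for every $A$ and every $p$ with $Z>0$.

1. The first is an exact sampler with oracle complexity $O\big(D^6(\Gamma+1)\log(D|\Sigma|(\Gamma+1))\big)$.
2. The second is a calibrated rewinding sampler with oracle complexity $O\big(D^7(\Lambda+1)\log(D|\Sigma|(\Lambda+1))\big)$.

Combining part 1 with Theorem 2 gives instance optimality.

**Corollary 1.** If some calibrated sampler makes $C$ expected calls on a task, the exact sampler makes $O\big(D^7(C+1)\log(D|\Sigma|(C+1))\big)$ expected calls on that task.

The proof has three steps. We build an estimator whose fluctuations are controlled by $W(n)$. We then find an allocation with $W(n)=O(Z)$. Finally, we remove the small remaining error.

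### 5.1 Estimating the completion probabilities

Fix $L\ge1$, and put $\delta=1/(10D)$ and $k=\lceil300D^2L\rceil$. Then $(1\pm\delta)^D\in[9/10,10/9]$. We use the following consequence of Bernstein's inequality. If $Y$ is a nonnegative constant plus a sum of independent variables in $[0,b/k]$, then
$$\Pr\big[\,|Y-\mathbb EY|>\delta(\mathbb EY+b)\,\big]\le2e^{-\delta^2k/3}\le2e^{-L}.\tag{3}$$

Let $n$ be an allocation whose support $S=\{v:n_v>0\}$ is closed under prefixes. To *estimate* $v\in S$, perform $kn_v$ independent trials, each of which draws $c\sim p(\cdot\mid v)$ and records a measure on $A$:

- If $vc\in S$, record the previously computed measure $\mu_{vc}$.
- Otherwise, complete $vc$ to length $D$ by ordinary sampling. Record a unit mass at the result if it is valid, and the zero measure if it is not.

Let $\mu_v$ be the average of the recorded measures. Put $H(v)=\mu_v(A)\le1$ for $v\in S$, and $H(u)=1$ for every other live $u$.

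A *sweep* estimates all of $S$, one length at a time, from length $D-1$ down to $0$. Between these steps, the allocation may increase adaptively at lengths not yet processed, provided its support stays closed under prefixes. If the allocation is fixed throughout, induction on the length gives
$$\mathbb E\,\mu_v(s)=p(s\mid v)\qquad(v\in S,\ s\in A,\ s\succeq v).\tag{4}$$

**Lemma 2.** With probability at least $1-2D|\Sigma|^De^{-L}$, a sweep satisfies
$$|H(v)-h(v)|\le\frac19\Big(h(v)+\max_{u\succ v,\ u\text{ live}}\bar p_n(u\mid v)H(u)\Big)\quad\text{for all }v\in S.\tag{5}$$
On this event, $\widehat W=\max_{u\text{ live}}\bar p_n(u)H(u)$ satisfies $\frac45W(n)\le\widehat W\le\frac54W(n)$ for the final allocation $n$.

*Proof.* Let $G=H$ on $S$ and $G=h$ elsewhere. For $|v|\le d\le D$, put
$$Y_d(v)=\sum_{w\succeq v,\ |w|=d}p(w\mid v)\,G(w).$$
Then $Y_D(v)=h(v)$, and $Y_{|v|}(v)=H(v)$ for $v\in S$.

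Condition on everything before length $d<D$ is processed. For each $w$ of length $d$, the conditional mean of $G(w)$ is $\sum_cp(c\mid w)G(wc)$. For $w\in S$, this follows from the definition of a trial. For $w\notin S$, it holds because no child of $w$ is in $S$.

Thus $Y_d(v)$ has conditional mean $Y_{d+1}(v)$. It is a nonnegative constant plus a sum of independent terms in $[0,b/k]$, where
$$b=\max\big\{p(w\mid v)H(wc)/n_w:\ w\in S,\ w\succeq v,\ |w|=d,\ wc\text{ live}\big\}$$
and the empty maximum is zero. Apply (3), and take a union bound over the at most $D|\Sigma|^D$ pairs $(v,d)$ with $v\in\mathcal I$.

Let $R(v)$ be the maximum in (5). Since $p\le\bar p_n$ and $1/n_w\le\bar p_n(c\mid w)$, we have $b\le R(v)$. Consequently,
$$\frac{Y_d(v)+R(v)}{Y_{d+1}(v)+R(v)}\in[1-\delta,1+\delta].$$
Multiplying over $d$ proves (5).

For the second claim, write $x(u)=\bar p_n(u)h(u)$ and $\hat x(u)=\bar p_n(u)H(u)$. Multiplying (5) by $\bar p_n(v)$ gives
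$$|\hat x(v)-x(v)|\le\frac19\Big(x(v)+\max_{u\succ v,\ u\text{ live}}\hat x(u)\Big)\qquad(v\in S).\tag{6}$$
If a live $u$ is outside $S$, so are all its extensions. Any valid $s\succeq u$ then satisfies
$$x(u)\le\hat x(u)=\hat x(s)=x(s).\tag{7}$$
Together, (6) and (7) give $\widehat W\le\frac{10}9W(n)+\frac19\widehat W$ and $\frac89W(n)\le\frac{10}9\widehat W$, as required. ∎

Inequality (5) involves the allocation only at lengths at least $|v|$. Hence (6) holds, with the current allocation, at every time after $v$ has been estimated.

### 5.2 Finding a good allocation by optimism

Each time we increase $n_v$ by one, we draw $k$ *probe* samples at $v$, separate from the samples used in sweeps. Let $f(c\mid v)$ be the frequency of $c$ among all probes at $v$ so far. Put
$$q(c\mid v)=\min\{1,\ f(c\mid v)+1/n_v\},$$
with $q(c\mid v)=1$ when $n_v=0$. Let $q(u)$ be the product of these numbers along $u$.

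> **Algorithm 1: one attempt with budget $B$**
>
> 1. Set $n\leftarrow0$.
> 2. For $d=D,D-1,\dots,1$:
>    - (a) Repeat $B$ times: choose a live $u$ of length $d$ that maximizes $q(u)H(u)$. For each proper prefix $v$ of $u$, shortest first, increase $n_v$ by one and draw $k$ probes at $v$.
>    - (b) Estimate every $v$ of length $d-1$ with $n_v>0$.
> 3. Set $U\leftarrow2\max_{u\text{ live}}q(u)H(u)$.
> 4. Keeping $n$ fixed, run a second sweep with fresh samples. Let $\mu$ be its measure at $\epsilon$.
> 5. If $\mu(A)\le U$, output each $s\in A$ with probability $\mu(s)/U$. In all remaining cases, output nothing.

Step 2 is itself an adaptive sweep. Step 2(a) is the source of forced calls, since the maximizer need not have been generated.

Take $L=C_0D\log(DB|\Sigma|)$ for a sufficiently large absolute constant $C_0$. The allocation has size at most $BD^2$, and each trial uses at most $D$ calls. An attempt therefore makes at most
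$$T=3kBD^3=O\big(D^6B\log(DB|\Sigma|)\big)$$
calls. Let $F_s(p)$ be the probability that it outputs $s$.

**Lemma 3.**

1. For every generator $p$, there is $\kappa\ge0$ with $\sum_{s\in A}|F_s(p)-\kappa\,p(s)|\le(T|\Sigma|)^{-13D}$.
2. If $Z>0$ and some certificate has size less than $B$, the attempt outputs a string with probability at least $1/10$.

*Proof.* We always have $n_v\le DB$. Imagine the probes at each string drawn in advance. Apply (3) with $b=1/n_v$ to every string, token and possible positive value of $n_v$, and apply Lemma 2 to both sweeps. Except with probability
$$\beta=4DB|\Sigma|^{D+1}e^{-L},$$
both sweeps satisfy Lemma 2, and at all times
$$|f(c\mid v)-p(c\mid v)|\le\delta\big(p(c\mid v)+1/n_v\big)\qquad(v\in S).\tag{8}$$
Call this the *good event*. On it, $q(u)/\bar p_n(u)\in[9/10,10/9]$ for every live $u$.

*Part 1.* Let $\widehat W$ refer to the first sweep. On the good event, Lemma 2 applied to the second sweep and then to the first gives
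$$\mu(A)\le\tfrac54W(n)\le\big(\tfrac54\big)^2\widehat W\le\big(\tfrac54\big)^2\cdot\tfrac{10}9\cdot\tfrac U2<U.$$
Put $\kappa=\mathbb E[1/U]$. Conditioning on steps 1–3 and using (4),
$$\kappa\,p(s)-F_s(p)=\mathbb E\Big[\frac{\mu(s)}U\,\mathbf 1\{\mu(A)>U\}\Big].$$
Always $\mu(A)\le1$, and $U\ge q(s)\ge(DB)^{-D}$ for any valid $s$. The sum of these nonnegative errors is thus at most $\beta(DB)^D$.

With $X=DB|\Sigma|\ge2$, we have $\beta(DB)^D=4X^{D+1-C_0D}$ and $T|\Sigma|\le903\,C_0X^7$. Part 1 follows when $C_0$ is large enough.

*Part 2.* Let $n^*$ be a certificate of size less than $B$, and assume the good event. We show, for decreasing $d$, that after iteration $d$ every live string of length $d$ has $\hat x\le4Z$. For $d=D$ we show the stronger bound $5Z/2$. These bounds persist, because increasing $n$ only decreases $\bar p_n$.

Consider the potential $\sum_v\max\{n^*_v-n_v,0\}$, which is less than $B$. A repetition of step 2(a) decreases it by at least one if the chosen $u$ has a proper prefix $v$ with $n_v<n_v^*$. Therefore some repetition in iteration $d$ chooses a $u$ with no such prefix. At that moment,
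$$x(u)\le\bar p_{n^*}(u)h(u)\le2Z.$$
There are three cases.

- If $d=D$, then $\hat x(u)=x(u)\le2Z$.
- If $d<D$ and $u\notin S$, then (7) gives $\hat x(u)\le5Z/2$.
- If $u\in S$, then (6) gives $\hat x(u)\le\frac{10}9\cdot2Z+\frac19\cdot4Z=8Z/3$.

The string $u$ maximizes $qH$ at length $d$. Every live string of that length therefore has $\hat x\le(10/9)^2\hat x(u)\le\frac54\hat x(u)$, which completes the induction.

Applying (6) at $\epsilon$ now gives $\widehat W\le4Z$, so $U\le9Z$ on the good event. By part 1, the probability of an output is at least
$$\kappa Z-\beta(DB)^D\ge\frac{1-\beta}9-\beta(DB)^D\ge\frac1{10}.\qquad∎$$

### 5.3 Removing the remaining error

The error in Lemma 3 depends on the unknown generator, so we cannot compute and subtract it. However, it is a polynomial in the next-token probabilities, and it is small for *all* generators. This lets us estimate it without bias by a quantity that is always small.

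We use Markov's polynomial inequality (see Borwein and Erdélyi, 1995): a real polynomial $P$ of degree at most $m$ satisfies $\max_{[0,1]}|P'|\le2m^2\max_{[0,1]}|P|$.

**Lemma 4.** Suppose a procedure makes at most $T\ge\max\{D,2\}$ calls and outputs either a valid string or nothing. Suppose it satisfies part 1 of Lemma 3, and outputs $s$ only if every token of $s$ was returned by a call at the preceding prefix. Put $\gamma=1/(17T^4|\Sigma|^{3D+1})$.

Then there is a *correction*, making at most $1/\gamma$ calls, with the following property. If we run the correction with probability $\gamma$ and the procedure otherwise, the probability of outputting $s\in A$ is proportional to $p(s)$, for every generator $p$.

*Proof.* For a polynomial $g$ in the entries $p(c\mid v)$, let $\|g\|$ be its maximum absolute value over all generators.

*Step 1: dividing out $p(s)$.* Summing over transcripts expresses $F_s$ as a polynomial of degree at most $T$. By assumption, each monomial is divisible by $p(s)$. Write $F_s=p(s)\varphi_s$. Fix $s_0\in A$, and put $r_s=\varphi_s-\varphi_{s_0}$. With $\eta=(T|\Sigma|)^{-13D}$,
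$$|p(s)p(s_0)r_s|=|p(s_0)F_s-p(s)F_{s_0}|\le2\eta.$$

Let $y=p(c\mid v)$ be one entry, and suppose $yg$ has degree at most $2T$. Every generator lies on a line segment of generators along which $y$ runs from $0$ to $1$. On this segment, $yg$ vanishes at $y=0$. Markov's inequality and the mean value theorem give $\|g\|\le8T^2\|yg\|$. Removing the $2D$ factors of $p(s)p(s_0)$ one at a time, we obtain
$$\|r_s\|\le2\eta(8T^2)^{2D}\le\gamma/4.\tag{9}$$
The last step uses $136\cdot64^D\,T^{4D+4}|\Sigma|^{3D+1}\le(T|\Sigma|)^{13D}$, which holds for $T,|\Sigma|\ge2$.

*Step 2: a bounded unbiased estimator.* Let $g$ have degree at most $T$, and let $e_c$ be the point mass on token $c$. By Markov's inequality, the derivative of $g$ at $p$ in the direction $e_c-p(\cdot\mid v)$ is at most $2T^2\|g\|$ in absolute value. A vector $\Delta$ with coordinate sum zero equals $\sum_c\Delta_c\,(e_c-p(\cdot\mid v))$. Integrating along a segment gives
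$$|g(p')-g(p)|\le2T^2\|g\|\sum_v\big\|p'(\cdot\mid v)-p(\cdot\mid v)\big\|_1.$$

Draw $M=16T^4|\Sigma|^{2D+1}$ samples at every string of length less than $D$, and let $\hat p$ be the empirical generator. There are at most $|\Sigma|^D$ such strings, and each has expected $\ell_1$ error at most $\sqrt{|\Sigma|/M}$. The operator $(\mathcal Bg)(p)=\mathbb E\,g(\hat p)$ therefore satisfies
$$\|\mathcal Bg-g\|\le\tfrac12\|g\|.$$
Multinomial moments of order $j$ are polynomials of degree at most $j$, so $\mathcal B$ preserves the space of polynomial functions of degree at most $T$. On this space it has the inverse $\sum_{i\ge0}(I-\mathcal B)^i$, of norm at most $2$. By (9), the function $\rho_s=\mathcal B^{-1}r_s$ satisfies
$$\mathbb E\,\rho_s(\hat p)=r_s(p),\qquad\|\rho_s\|\le\gamma/2.$$
It does not depend on the unknown generator.

*Step 3: the correction.* Generate one string $s$ by ordinary sampling. If it is valid, draw $\hat p$ independently and output $s$ with probability
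$$\frac12-\frac{1-\gamma}\gamma\,\rho_s(\hat p)\in[0,1].$$
Otherwise output nothing. This takes at most $D+M|\Sigma|^D\le1/\gamma$ calls. The mixture outputs $s\in A$ with probability
$$(1-\gamma)\,p(s)\varphi_s+p(s)\Big(\frac\gamma2-(1-\gamma)r_s\Big)=p(s)\Big((1-\gamma)\varphi_{s_0}+\frac\gamma2\Big).$$
The last factor does not depend on $s$. ∎

### 5.4 Proof of Theorem 3

*Part 1.* Algorithm 1 satisfies the assumptions of Lemma 4, since $\mu(s)>0$ only if every token of $s$ was sampled at its prefix. For $B=1,2,4,\dots$, run $40$ independent attempts, each mixed with its correction. Stop at the first output.

Each attempt outputs valid strings in proportion to $p$. The first output therefore has law $\pi_p$, and there is no output if $Z=0$.

An attempt costs at most $T+1$ calls in expectation. Once $B>\Gamma$, it succeeds with probability at least $(1-\gamma)/10\ge1/20$, so all $40$ attempts fail with probability less than $1/4$. Let $B_0\le2(\Gamma+1)$ be the first budget above $\Gamma$. The budget $2^iB_0$ is reached with probability at most $4^{-i}$, and its attempts cost $O(2^i(i+1))$ times the bound for $B_0$. The earlier budgets contribute a geometric sum. This proves termination and the stated bound.

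*Part 2.* We first give a certificate that a rewinding sampler can reach. For $v\in\mathcal I$ with $p(v)>Z$, set
$$n_v^*=\big\lceil2D\min\{p(v)/Z,\ 1/\alpha_v\}\big\rceil,$$
and set $n_v^*=0$ elsewhere. The size is at most $3D\Lambda$. Let $p(v)>Z$ and let $vc$ be live.

- If $p(vc)>Z$, then $p(c\mid v)\ge\max\{\alpha_v,Z/p(v)\}$. Hence $1/n_v^*\le p(c\mid v)/(2D)$.
- If $p(vc)\le Z$, then $\alpha_v\le p(c\mid v)\le Z/p(v)$. Hence $\bar p_{n^*}(c\mid v)\le(1+\frac1{2D})Z/p(v)$.

A live $u$ with $p(u)>Z$ thus has $\bar p_{n^*}(u)h(u)\le\sqrt e\,p(u)h(u)\le2Z$. For any other live $u$, its shortest prefix $w$ with $p(w)\le Z$ gives $\bar p_{n^*}(u)\le\bar p_{n^*}(w)\le\sqrt e\,Z$. So $n^*$ is a certificate, and in particular
$$\Gamma\le3D\Lambda.\tag{10}$$

Now modify step 2(a) to stop at the first nonempty prefix of $u$ whose last token has not appeared among the probes at its parent. The support stays closed under prefixes and contains only generated strings, so the attempt makes no forced calls.

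Only the potential argument in Lemma 3 needs checking. Let $v$ be the shortest proper prefix of $u$ with $n_v<n_v^*$. Then $p(v)>Z$, so every step $wc\preceq v$ has $n_w\ge n_w^*\ge1/p(c\mid w)$. By (8), $f(c\mid w)\ge(1-2\delta)p(c\mid w)>0$. The modified step therefore reaches $v$ and decreases the potential. Lemma 3 holds with this $n^*$.

Use the same budgets as in part 1, but omit the corrections. The cost bound follows with $3D\Lambda$ in place of $\Gamma$. This sampler can be coupled with its exact, corrected version so that they agree unless a correction is chosen. Since $T\ge900B$, the sum of $\gamma$ over all attempts is less than $1/20$. The sampler is therefore calibrated. ∎

**Remark 2.** Algorithm 1 runs in time polynomial in $T$ and $|\Sigma|$, given the verifier. A live string outside $S$ has the same value of $qH$ as its shortest prefix outside $S$. Each maximization thus only compares members of $S$ and their live children, and then extends the winner using the verifier. The rare correction is efficient only in expected oracle calls; we do not bound its running time.

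## 6 Forced prefixes can save exponentially many calls

The difference between $\Gamma$ and $\Lambda$ already appears with two valid strings.

**Proposition 1.** Let $\Sigma=\{0,1\}$, $D\ge3$, $A=\{0^D,1^D\}$ and $1\le j\le D$. Suppose that
$$p(0\mid0^i)=\tfrac12\quad(1\le i<D),\qquad p(1\mid1^i)=\begin{cases}0,&0\le i<j,\\1,&j\le i<D.\end{cases}$$
Then $\Lambda\ge2^{D-1}$ and
$$2^{(D-2)/j}\le\Gamma\le j\lceil2^{D/j}\rceil+3D^2.$$

*Proof.* Here $Z=2^{1-D}$ and $\alpha_\epsilon=0$, which gives the bound on $\Lambda$. The certificate condition at $1^D$ reads
$$\prod_{i<j}\min\{1,1/n_{1^i}\}\le2^{2-D},$$
so some $n_{1^i}$ is at least $2^{(D-2)/j}$.

For the upper bound, put $n_{1^i}=\lceil2^{D/j}\rceil$ for $i<j$, put $n_{0^i}=3D$ for $1\le i<D$, and put zero elsewhere. Along $0^D$ we have $\bar p_n\le e^{2/3}p\le2p$. For $1\le i<j$ we have $h(1^i)=0$. For $i\ge j$ we have $\bar p_n(1^i)\le2^{-D}$. So $n$ is a certificate. ∎

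**Remark 3.** The work in this task lies in ruling out $1^D$. A rewinding sampler can only bound the probability of its first token. Forced calls bound $j$ token probabilities separately, and the bounds multiply. For $j=D$, exact sampling takes polynomially many calls, while calibrated rewinding takes $\Omega(2^D)$. For $j=1$, every calibrated sampler needs exponentially many calls, although $2D-1$ would suffice if the oracle returned probabilities.

Large savings require live tokens of very small probability.

**Proposition 2.** If $\alpha_v\ge\alpha>0$ for all $v\in\mathcal I$, then
$$\frac{\Gamma}{3D}\le\Lambda\le\frac{2D^2(\Gamma+1)}{\alpha^2}.$$

*Proof.* The first inequality is (10). Let $N(t)$ count the $v\in\mathcal I$ with $p(v)>t$. If $p(v)>2Z$, a certificate must be positive at $v$ or one of its extensions. Otherwise a valid $s\succeq v$ would have $\bar p_n(s)\ge p(v)>2Z$. Hence $N(2Z)\le D\Gamma$.

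Now suppose $Z<p(v)\le2Z$, and let $w$ be the shortest prefix of $v$ with $p(w)\le2Z$. A string has at most $1/\alpha$ live children, so there are at most $1+N(2Z)/\alpha$ choices of $w$. Each has at most one extension of any given length with probability above $Z$. Thus
$$N(Z)\le N(2Z)+D\big(1+N(2Z)/\alpha\big)\le2D^2(\Gamma+1)/\alpha.$$
Finally, $\Lambda\le N(Z)/\alpha$. ∎

**Remark 4 (Dyck grammar).** Let $A$ be the balanced strings of even length $D$ over two bracket types, and let $p$ be uniform on the four tokens. Catalan's formula gives $Z=\Theta(2^{-D/2}D^{-3/2})$, so $N(Z)$ counts the live strings of length up to $D/4+O(\log D)$.

For $\ell\le D/2$, there are between $3^\ell/2$ and $3^\ell$ live strings of length $\ell$. Indeed, their number is $3^\ell$ times the probability that a walk with upward probability $2/3$ stays nonnegative for $\ell$ steps. Since $N(Z)\le\Lambda\le4N(Z)$, the optimal calibrated cost is $3^{D/4}$ up to polynomial factors. Rejection sampling costs $4^{D/4}$ up to such factors, and tokenwise rejection sampling finds a valid string in at most $4D$ expected calls.

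Finally, some polynomial loss in Corollary 1 is unavoidable.

**Proposition 3.** For $D\ge4$, there is $A\subseteq\{0,1\}^D$ with the following property. For every calibrated sampler, there is a generator on which it makes $\Omega(D^2)$ expected calls, while some exact sampler makes $O(D\log D)$.

*Proof.* Put $\ell=\lfloor\log_2D\rfloor$, $K=2^\ell$ and $r=D-\ell$. Let $A=\{w0^r:w\in\{0,1\}^\ell\}$. Independently choose a uniform position $i_w\in\{1,\dots,r\}$ on each branch $w$, and a uniform branch $w^*$.

The generator is uniform on the first $\ell$ tokens. Afterwards it emits $0$, except that it emits $1$ at position $i_w$ of each branch $w\ne w^*$. Consider rejection sampling that draws $w$ and then tests the remaining positions with one call each, starting with $i_w$ and restarting when it sees a $1$. This is exact for every generator. On this generator, it makes at most $K(\ell+1)+r=O(D\log D)$ expected calls.

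For the lower bound, let $p_0$ also emit $1$ at position $i_{w^*}$ of $w^*$. Then $p_0$ is independent of $w^*$. Run the given sampler on $p_0$ for at most $Kr/100$ calls. At most $K/10$ branches receive more than $r/10$ calls. On any branch, $i_w$ is among the first $r/10$ distinct positions tested with probability at most $1/10$. So the run finds $i_{w^*}$ with probability at most $1/5$, and it outputs $w^*0^r$ with probability at most $1/K\le1/4$.

The run on the true generator is identical until it tests $i_{w^*}$. It therefore outputs $w^*0^r$ within $Kr/100$ calls with probability at most $9/20$. Calibration requires this output with probability at least $19/20$. The average cost is thus at least $Kr/200=\Omega(D^2)$, and some generator in the family attains it. ∎

## 7 Related work

**Sampling from the restricted distribution.** The closest work is Botta et al. (2025), which supplies the oracle model and raises the calibration problem. Park et al. (2024) give a decoder that approaches the restricted distribution over repeated generations. Parys et al. (2025) give an exact sampler that stores invalid prefixes and subtracts their mass, and prove that its acceptance rate improves monotonically. Both use next-token probabilities, which can change the complexity exponentially (Remark 3). Rohatgi et al. (2025) obtain efficient sampling by stochastic backtracking when the verifier approximates $h$. Our verifier is binary and knows nothing about the generator. Pachet and Roy (2026) prove computational hardness results for conditioning succinctly described generators. To our knowledge, no earlier work characterizes the oracle complexity of individual calibration tasks under sample access.

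**Forms of generator access.** Azarmehr et al. (2026), whose term *rewinding* we use, find the optimal rewinding strategy for reaching a target in a known Markov chain. Rege (2026) separates fresh rollouts from chosen-prefix access in post-training. Price et al. (2026) compare sample and logit access for estimating total variation distance. The separation in Proposition 1 holds against samplers that can return to every prefix they have generated.

**Exact simulation and instance optimality.** Exact sampling from unknown coins is the subject of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005), where Bernstein polynomials are a standard tool. Several other ingredients are also borrowed. Our lower bounds follow the change-of-measure method of Lai and Robbins (1985), and step 2(a) is a form of optimistic planning (Bubeck and Munos, 2010). Using unbiased weights in place of probabilities is the pseudo-marginal idea (Andrieu and Roberts, 2009). Repairing a very accurate sampler through a rare, expensive branch appears in Göbel et al. (2024), where the error can be computed by brute force. The series for $\mathcal B^{-1}$ is iterated bootstrap bias correction (see Jiao and Han, 2020).

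## 8 Conclusion

We characterized the oracle complexity of calibrated generation on every fixed-length task, up to polynomial factors in the length and logarithmic factors. It is $\Lambda$ for samplers that only extend generated prefixes, and $\Gamma$ in general. Exactness costs at most such factors more than constant accuracy, while giving up forced prefixes can cost exponentially more.

Our polynomial factors are not tight, and we make no claim that the algorithms are practical. The best competitive ratio lies between $\Omega(D/\log D)$ and $\widetilde O(D^7)$. Open problems include closing this gap, making the exact correction computationally efficient, and finding the right certificates when the verifier is imperfect.
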